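# The Worst-Case Convergence Rate of the Polar Slice Sampler

Claude

*Autonomous unpublished manuscript*

Roberts and Rosenthal (2002) bounded the convergence time of the polar slice sampler, for densities which are log-concave along rays from the origin, in terms of a lower bound $Y$ on an asymmetry parameter. We find the exact worst-case geometric rate of convergence in total variation for this class, for every $0<Y<1$ and in every dimension. For $Y\le 0.01$, this determines the best possible number of iterations in their theorem to within one. For example, their 2,075,000 iterations at $Y=0.001$ become 4,603, and no smaller number is valid. For densities which are log-concave on the whole space, the dependence on $Y$ improves exponentially: from the same starting points, the worst case over all dimensions has exact order $\log^2(1/Y)$ as $Y\to0$.

## 1. Introduction.

The polar slice sampler is a Markov chain Monte Carlo algorithm which samples a density $\pi$ on $\mathbf R^d$ by slicing the function $f_1(x)=|x|^{d-1}\pi(x)$. It was introduced by Roberts and Rosenthal (2002), whose main theorem is as follows. Scale $\pi$ so that $\sup f_1=1$. Suppose that along every ray from the origin, $\pi$ is log-concave and $f_1$ has supremum at least $Y$. Then, from any $x$ with $f_1(x)\ge0.01$, the total variation distance to stationarity is at most $0.01$ after $n_*(Y)$ iterations. The number $n_*(Y)$ does not depend on $d$, and grows like $Y^{-1}\log(1/Y)$.

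Later work has concentrated on spectral gaps and Wasserstein distances. Building on Natarovskii, Rudolf, and Sprungk (2021), Rudolf and Schär (2024) proved a spectral gap of at least $1/2$ for smooth, spherically symmetric targets which are log-concave along rays. Schär (2023) treated some further families, including asymmetric ones whose level sets are dilates of each other. Rudolf and Schär (2026) obtained dimension-free gaps for the Gibbsian version of the sampler, under spherical symmetry, and Hasenpflug (2026) gave Wasserstein bounds for general slice samplers. As far as we know, the dependence on $Y$ in the original theorem has not been improved. This dependence matters, since $Y$ is often tiny. For a centred Gaussian whose covariance has condition number $c$, the best value is $Y=c^{-(d-1)/2}$.

In this paper we determine the dependence on $Y$. Under the original hypotheses, with $0<Y<1$, we identify the worst-case geometric rate $\rho(Y)$ (Theorems 7 and 8). It is given by a one-dimensional maximisation, and satisfies
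$$1-Y<\rho(Y)\le\frac1{1+Y},\qquad\text{and}\qquad \rho(Y)\le1-Y+3Ye^{-1/Y}\ \text{ if }Y\le\tfrac14 .$$
For $Y\le0.01$, it follows that the smallest valid choice of $n_*(Y)$ is either $\lceil\log100/|\log(1-Y)|\rceil$ or the next integer.

The slow examples are log-concave along rays only. If $\pi$ is log-concave on $\mathbf R^d$, we prove that $n_*(Y)$ may be replaced by $\lceil 60\,(2+\log(1/Y))^2\rceil$. As $Y\to0$, this order is optimal among dimension-free bounds (Theorem 11 and Proposition 12).

The reduction to a monotone one-dimensional chain is due to Roberts and Rosenthal (1999, 2002). We combine it with the duality of Siegmund (1976) and a variation-diminishing argument (Karlin, 1968), and choose test functions in the spirit of Chen and Wang (1997). For log-concave targets we also use the localisation lemma of Lovász and Simonovits (1993). Its application to level sets follows work on polynomials by Nazarov, Sodin, and Volberg (2002) and, most closely, Arutyunyan and Kosov (2018).

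Section 2 describes the sampler, and Section 3 develops the dual operator. Section 4 finds the optimal rate, and Section 5 treats log-concave densities. Numerical values are given in Section 6, and Section 7 concludes.

## 2. The sampler and its level chain.

Let $\pi:\mathbf R^d\to[0,\infty)$ have positive finite integral, and let $\nu_\pi$ be the corresponding probability distribution. We assume that $f_1(x)=|x|^{d-1}\pi(x)$ has supremum $1$, and put
$$q(t)=\int|x|^{1-d}\,\mathbf 1_{\{f_1(x)\ge e^{-t}\}}\,dx,\qquad t\ge0,$$
with $q(0-)=0$. This function is finite, non-decreasing and right-continuous. We assume $q(t)>0$ for $t>0$, so that the algorithm is well defined.

Given $X_n$, the sampler draws a height uniformly from $(0,f_1(X_n))$. It then draws $X_{n+1}$ with density proportional to $|x|^{1-d}$ on the set where $f_1$ is at least that height. Starting points always satisfy $f_1(x)>0$, and we write
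$$\Delta_n(x)=\sup_B|\mathbf P(X_n\in B\mid X_0=x)-\nu_\pi(B)|,\qquad n\ge1 .$$

The *asymmetry parameter* is $A=\inf_{|\theta|=1}\sup_{r\ge0}f_1(r\theta)$. For $0<Y\le1$, let $\mathcal R(Y)$ be the class of densities, in any dimension, which are log-concave along rays from the origin and have $A\ge Y$. Throughout, $\pi\in\mathcal R(Y)$ and
$$L=\log(1/Y),\qquad s(x)=\max\{0,\ \log(Y/f_1(x))\}.$$
The letters $\xi,\xi'$ denote standard exponential variables and $U$ a uniform variable on $(0,1)$, all independent of each other and of everything else.

Let $H_n=-\log f_1(X_n)$, and let $T_{n+1}$ be minus the logarithm of the height. With fresh $\xi$ and $U$ at each step,
$$T_{n+1}=H_n+\xi,\qquad H_{n+1}=\inf\{z\ge0:\ q(z)\ge Uq(T_{n+1})\}.\tag{1}$$
Thus $(H_n)$ is a stochastically monotone Markov chain. Its kernel $P$ is unchanged if $q$ is multiplied by a constant. The stationary law of $H_n$ and the stationary density of $T_n$ are
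$$m(dz)=e^{-z}dq(z)/Z,\qquad p(t)=e^{-t}q(t)/Z,$$
where $Z$ is the normalising constant. We write $F(z)=m([0,z])$ and $\bar F=1-F$.

In stationarity, $H_0$ and $H_1$ are conditionally i.i.d. given $T_1$. Hence $P$ is self-adjoint and positive semi-definite on $L^2(m)$. For $n\ge1$, the density of $X_n$ with respect to $\nu_\pi$ is a function of $f_1$. So $\Delta_n(x)$ equals the total variation distance between the law of $H_n$ and $m$.

The first assertion below is a form of Lemma 6 of Roberts and Rosenthal (2002). We write $q'$ for the right derivative.

**Lemma 1.** *The function $q$ is continuous and concave on $[L,\infty)$. Moreover, for $L\le y\le z$,*
$$\bar F(z)\le e^{y-z}\bar F(y),\qquad (z-L)\bar F(z)\le p(z).\tag{2}$$

**Proof.** For $t>L$, the set $\{r\ge0:f_1(r\theta)\ge e^{-t}\}$ is a non-empty sublevel set of a convex function, so its length is concave in $t$. Integrating over $\theta$ gives $q(t)$, and right-continuity covers $t=L$. For $z\ge L$ we have $Ze^z\bar F(z)=\mathbf E\,q'(z+\xi)$. This is non-increasing, and for $z>L$ it is at most $q'(z)\le q(z)/(z-L)$. ∎

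## 3. A dual operator.

Let $\tau(v)=\sup\{t\ge0:q(t)\le v\}\in[0,\infty]$, with $\sup\emptyset=0$, and put $\tau_z=\tau(q(z)/U)$. For all but countably many $t>0$,
$$\mathbf P(\tau_z>t)=\min\{1,q(z)/q(t)\}.\tag{3}$$
For bounded measurable $\psi$ on $[0,\infty)$, define
$$\tilde\psi(t)=\int_0^te^{y-t}\psi(y)\,dy,\qquad\tilde\psi(\infty)=0,\qquad K\psi(z)=\mathbf E\,\tilde\psi(\tau_z).$$
The operator $K$ is linear and order preserving, and $K1\le1$.

**Lemma 2.** *If a finite signed measure $\eta$ on $[0,\infty)$ has total mass zero and distribution function $D$, then $\eta P$ has distribution function $KD$.*

**Proof.** The first half of (1) turns $\eta$ into an absolutely continuous measure $\tilde\eta$ with distribution function $\tilde D$. By (1) and (3), $\eta P([0,z])=\int\mathbf P(\tau_z>t)\,\tilde\eta(dt)=\mathbf E\tilde D(\tau_z)$. ∎

The next lemma passes from distribution functions to total variation without losing a constant factor.

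**Lemma 3.** *Let $h=-\log f_1(x)$. Let $\psi\ge0$ be bounded, with $\psi\ge1$ on $[0,h)$ and $\bar F(z)\le\bar F(h)\psi(z)$ for $z\ge h$. Then $\Delta_n(x)\le\sup K^n\psi$.*

**Proof.** By (1) and reversibility, $H_n$ has density $k_n=P^{n-1}k_1$ with respect to $m$, where
$$k_1(z)=Ze^{h+z}\int_{h\vee z}^\infty\frac{e^{-t}}{q(t)}\,dt .$$
This increases on $[0,h]$. For $z\ge h$ it equals $Ze^h\mathbf E[1/q(z+\xi)]$, which is non-increasing. So $\{k_1>1\}$ is an interval, possibly empty.

Suppose that $\{k_n>1\}$ is an interval. Then $I(t)=\int_{[0,t]}(k_n-1)\,dq$ starts from $I(0-)=0$ and is successively non-increasing, non-decreasing and non-increasing. Hence $\{I>0\}$ is an interval. Since
$$k_{n+1}(z)-1=e^z\int_z^\infty e^{-t}\frac{I(t)}{q(t)}\,dt,$$
the same argument, read from right to left, shows that $\{k_{n+1}>1\}$ is an interval.

Therefore the total variation distance is attained on an interval. By Lemma 2,
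$$\Delta_n(x)\le\sup(K^nD)^++\sup(K^nD)^-,\qquad D=\mathbf 1_{[h,\infty)}-F .$$
Finally $-F(h)\psi\le D\le\bar F(h)\psi$, and $F(h)+\bar F(h)=1$. ∎

Suppose now that $\psi(z)=\mathbf P(L+S>z)$ for a random variable $S>0$. Then
$$K\psi(z)\le\mathbf P\big(L+U(S+\xi)>z\big).\tag{4}$$
This is trivial for $z<L$. For $z\ge L$, concavity gives $q(L+(z-L)/U)\le q(z)/U$, so $\tau_z\ge L+(z-L)/U$. Since $\tilde\psi(t)\le\mathbf P(L+S+\xi>t)$, (4) follows.

Both the rate of convergence and the effect of the starting point will be expressed through the function
$$g(v)=g_\mu(v)=\int_0^\infty\Big(1+\frac vy\Big)^\mu e^{-y}\,dy,\qquad v\ge0,\quad0<\mu<1 .$$
It increases from $g(0)=1$ to infinity. On $(0,\infty)$ we have $g'>0$, $g''<0$ and $g'''>0$, with $g'(0+)=\infty$ and $vg'(v)\le\Gamma(1-\mu)v^\mu$. Jensen's inequality for the Gamma$(1-\mu)$ distribution gives
$$g(v)\le\Gamma(1-\mu)(1-\mu+v)^\mu.\tag{5}$$
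Also, for $v>0$,
$$v(g''-g')+\mu g=0,\tag{6}$$
because the left side is the integral over $y>0$ of $-\mu\frac{\partial}{\partial y}[y^{1-\mu}(y+v)^{\mu-1}e^{-y}]$.

For $r\ge0$, put $\phi_r(z)=\min\{1,e^{L+r-z}\}=\mathbf P(L+r+\xi>z)$. The mixture representation in the next proof is in the spirit of Diaconis and Fill (1990).

**Lemma 4.** *Let $0<\mu<1$, and suppose that $K^n\phi_0\le B(1+\mu)^{-n}$ for all $n\ge0$. Then for every starting point $x$,*
$$\Delta_n(x)\le B\,g_\mu(s(x))\,(1+\mu)^{1-n}.$$

**Proof.** Fix $r>0$, and let $J(y)=\int_y^\infty e^{-t}t^{-2}dt$. The variable $U(r+\xi+\xi')$ has density $f(y)=\int_{r\vee y}^\infty(1-r/t)e^{r-t}dt$. Integration by parts gives
$$f(0)=re^rJ(r),\qquad f(y)+f'(y)=re^rJ(r\vee y)\ge0 .$$
So this variable has the law of $R+\xi$, where $R$ has an atom $f(0)$ at zero and density $f+f'$ on $(0,\infty)$. By (4), $K\phi_r\le\mathbf E\phi_R$.

Put $g^*(0)=1$, and $g^*(y)=(1+\mu)g(y)$ for $y>0$. By (6), $\int_0^tg^*=tg(t)+g(t)-tg'(t)-1$. Therefore
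$$\begin{aligned}\mathbf Eg^*(R)&=re^r\int_r^\infty\frac{e^{-t}}{t^2}\Big(1+\int_0^tg^*\Big)dt\\&=-re^r\int_r^\infty\Big(\frac{e^{-t}g(t)}t\Big)'dt=g(r)=\frac{g^*(r)}{1+\mu}.\end{aligned}$$
Since $B\ge1$, induction on $n$ gives $K^n\phi_r\le B(1+\mu)^{-n}g^*(r)$ for all $r\ge0$. The case $r=0$ is supplied at each stage by the hypothesis. By (2), Lemma 3 applies with $\psi=\phi_{s(x)}$. ∎

## 4. The optimal rate of convergence.

In this section $0<Y<1$. For $0<\mu<1$, put
$$u(v)=e^{-v}g_\mu(v),\qquad\kappa(\mu)=\max_{v>0}\frac{v\,u'(v)}{u(v)},\qquad C=\max_{v\ge0}u(v).$$
We define $\mu=\mu(Y)$ and the rate $\rho=\rho(Y)$ by
$$1-Y=\frac{1-\kappa(\mu)}{1+\mu},\qquad\rho=\frac1{1+\mu}.\tag{7}$$

**Lemma 5.** *The first equation in (7) defines an increasing bijection between $Y\in(0,1)$ and $\mu\in(0,1)$. We have $Y\le\mu<Y/(1-Y)$, that is, $1-Y<\rho\le1/(1+Y)$. If $Y\le1/4$, then*
$$\rho\le1-Y+3Ye^{-1/Y},\qquad C\le1+10Ye^{-1/Y}.\tag{8}$$

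**Proof.** Let $k(v)=vu'/u$. Then $k(v)=\mu M-v$, where $M$ is the mean of $v/(y+v)$ under the density proportional to $(1+v/y)^\mu e^{-y}$. Thus $k(v)\le\mu-v$, while $k(0+)=0$ and $k>0$ near zero. So the maximum $\kappa$ is positive, is attained in $(0,\mu)$, and is continuous in $\mu$.

Both $v/(y+v)$ and $\log(1+v/y)$ decrease in $y$, so $M$ increases with $\mu$. As $\mu\to1$ the density concentrates at $y=0$, so $M\to1$. Hence $\kappa$ increases from $0$ to $1$, which gives the bijection.

By (6), $vk'=k-k^2-v(k+\mu)$. At the maximiser,
$$\kappa-\kappa^2=v(\kappa+\mu)\le(\mu-\kappa)(\mu+\kappa).$$
So $0<\kappa\le\mu^2$, and (7) gives $Y\le\mu<Y/(1-Y)$.

Now let $Y\le1/4$, so that $\mu<1/3$. The substitution $y=vt$ gives $g'(v)=\mu\int_0^\infty t^{-\mu}(1+t)^{\mu-1}e^{-vt}dt$. We have
$$\int_0^\infty\Big(t^{-\mu}(1+t)^{\mu-1}-\frac1{1+t}\Big)dt=\sum_{j\ge1}\frac{\mu}{j(j-\mu)}\le\frac\mu{1-\mu}+\mu\le\frac56,$$
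with a positive integrand. Also, $(1+t)^{-1}\le(1-e^{-t})/t$ gives $\int_0^\infty e^{-vt}(1+t)^{-1}dt\le\log(1+1/v)$.

Define $v_1$ by $\log(1+1/v_1)=1/Y-11/6$, so that $v_1\le7.1e^{-1/Y}$. Since $1/\mu>1/Y-1$,
$$g'(v)-1\le\mu\big[\log(1+1/v)-\log(1+1/v_1)\big]\le\mu\log^+(v_1/v).$$
As $g\ge1$, we have $k\le v(g'-1)^+$ and $u'\le(g'-1)^+$. Hence $\kappa\le\mu v_1/e$ and $C\le1+\mu v_1$. Now (8) follows from $\rho-(1-Y)=\rho\kappa$, $\rho\mu<Y$ and $\mu<4Y/3$. ∎

We next build a test function for $K$. The key step is to normalise $q$ so that its slope crosses $1$ exactly where its value crosses the inflection point of $u$.

**Lemma 6.** *For each $\pi\in\mathcal R(Y)$ there is a function $\psi$, with $0<\psi\le C$ and $\psi=1$ on $[0,L]$, such that*
$$K\psi\le\rho\psi,\qquad\text{and}\qquad\bar F(z)\le\bar F(L)\psi(z)\ \text{ for }z\ge L .$$
*Moreover, $K^n\phi_0\le\max\{C,1+\mu\}\rho^n$ for all $n\ge0$.*

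**Proof.** *Step 1: properties of $u$.* Since $e^vu'=g'-g$ decreases from $\infty$ to $-\infty$, the function $u$ rises from $u(0)=1$ to $C$ and then falls. Since $e^vu''=g-2g'+g''$ increases from $-\infty$ to $\infty$, the function $u''$ changes sign exactly once, from negative to positive, at a point $v_*$.

By (6), $v(u''+u')=-\mu u$. Put $w=\rho(u-vu')$. Then
$$w'=-\rho vu'',\qquad w+w'=u,\qquad w\ge\rho(1-\kappa)u=(1-Y)u,\tag{9}$$
and
$$\mathbf E\,w(v/U)=v\int_v^\infty w(y)y^{-2}dy=\rho u(v).\tag{10}$$
The function $w$ is largest at $v_*$, where it equals $u(v_*)$. At the maximiser of $u$ it equals $\rho C$. Hence $u(v_*)\ge\rho C$.

*Step 2: normalisation.* Let $t_*=\inf\{t\ge L:q(t)\ge v_*q'(t)\}$. This is finite because $q(t)\ge(t-L)q'(t)$ for $t>L$. Multiply $q$ by a constant so that $q(t_*)=v_*$. By concavity, $q\le v_*$ and $q'\ge1$ on $[L,t_*)$, while $q\ge v_*$ and $q'\le1$ on $[t_*,\infty)$. Thus
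$$(q'(t)-1)\,u''(q(t))\le0,\qquad t>L.\tag{11}$$
Put $a=q(L)>0$, and
$$\psi(z)=u(q(z\vee L))/u(a).$$
If $a$ is beyond the maximiser of $u$, then $\psi\le1$. Otherwise $u(a)\ge1$. In both cases $\psi\le C$.

*Step 3: the inequality $K\psi\le\rho\psi$.* For $t\le L$ we have $\tilde\psi(t)=1-e^{-t}\le1-Y$. On $[L,\infty)$, consider the locally absolutely continuous function $e^t[w(q(t))-u(a)\tilde\psi(t)]$. By (9), it is non-negative at $L$. Its derivative is $e^t(q'-1)w'(q)$, which is non-negative by (9) and (11). So $u(a)\tilde\psi(t)\le w(q(t))$ for $t\ge L$.

If $v\ge a$, then either $\tau(v)=\infty$, or else $\tau(v)\ge L$ and $q(\tau(v))=v$. In both cases $\tilde\psi(\tau(v))\le w(v)/u(a)$. By (10), $K\psi(z)\le\rho\psi(z)$ for $z\ge L$.

Let $z<L$. Conditionally on $q(z)/U\ge a$, the variable $q(z)/U$ has the law of $a/U$, so $\tilde\psi(\tau_z)$ has conditional mean at most $\rho$. On the complementary event $\tau_z\le L$, so $\tilde\psi(\tau_z)\le1-Y<\rho$. Hence $K\psi(z)\le\rho=\rho\psi(z)$.

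*Step 4: the tail.* Let $b(t)=-e^tu'(q(t))$. By (11), almost everywhere on $(L,\infty)$,
$$b'=-e^t(u'+q'u'')\ge-e^t(u'+u'')>0.$$
For $z\ge L$ we have $u(a)\psi(z)=u(q(\infty))+Z\int_{(z,\infty)}b\,dm$, with $u(\infty)=0$. Since $b$ increases, $\psi/\bar F$ is non-decreasing on the part of $[L,\infty)$ where $\bar F>0$. This gives $\bar F(z)\le\bar F(L)\psi(z)$.

*Step 5: the function $\phi_0$.* For $z\le t_*$, unimodality gives $u(a)\psi(z)\ge\min\{u(a),u(v_*)\}$. For $z>t_*$ we have $u(q(z))\ge e^{t_*-z}u(v_*)$, since $g$ increases and $q'\le1$. So $\min\{u(a),u(v_*)\}\,\phi_0\le u(a)\psi$ everywhere. Apply $K^n$, and use $\psi\le C$ and $u(a)\psi\le C\le u(v_*)/\rho$. ∎

We can now state our main result.

**Theorem 7.** *Let $0<Y<1$, and let $\mu$, $\rho$ and $C$ be as above. Suppose that $\pi$ is log-concave along rays from the origin and has asymmetry parameter $A\ge Y$. Then, in any dimension and for all $n\ge1$,*
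$$\Delta_n(x)\le C\rho^n\qquad\text{if }f_1(x)\ge Y,\tag{12}$$
*and for every $x$ with $f_1(x)>0$,*
$$\Delta_n(x)\le\max\{C,1+\mu\}\;g_\mu(s(x))\;\rho^{\,n-1}.\tag{13}$$

**Proof.** If $f_1(x)\ge Y$, then $h\le L$, and the function $\psi$ of Lemma 6 satisfies the hypotheses of Lemma 3. This gives (12). Lemmas 4 and 6 give (13). ∎

**Remark.** By (5), a starting point with very small $f_1(x)$ adds only $O(\log\log(1/f_1(x)))$ iterations to the bound.

The rate $\rho$ cannot be improved for any $Y$ or in any dimension.

**Theorem 8.** *Let $0<Y<1$. There is $c(Y)>0$ such that, for every $d\ge1$ and $n\ge1$,*
$$\sup\Delta_n(x)\ge\max\{(1-Y)^n,\ c(Y)\rho^n\}.$$
*The supremum is over densities on $\mathbf R^d$ which are log-concave along rays and have $A=Y$, and over $x$ with $f_1(x)=1$.*

**Proof.** For $a>0$ and $R>\max\{a,d-1\}$, let
$$\pi(x)=\begin{cases}R^{1-d}\,\mathbf 1_{\{R-a\le|x|\le R\}},&x_1>0,\\ YR^{1-d}e^{R-|x|}\,\mathbf 1_{\{|x|\ge R\}},&x_1\le0.\end{cases}$$
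This is log-concave along rays and has $A=Y$. Start at $x=(R,0,\ldots,0)$, where $f_1=1$.

As $R\to\infty$, a constant multiple of $q$ converges locally uniformly on $(0,\infty)$ to $q_a(t)=a+(t-L)^+$. Using common random numbers in (1), $H_n$ converges almost surely to the chain defined by $q_a$. By dominated convergence, $F(L/2)\to m_0=a/(a+Y)$, which is the stationary mass of that chain at $0$. Testing on the event $\{H_n\le L/2\}$ shows that the supremum is at least
$$P^n(0,\{0\})-m_0,\tag{14}$$
where from now on $P$, $K$ and $m$ refer to $q_a$. From $0$, this chain stays at $0$ whenever $\xi<L$. So (14) is at least $(1-Y)^n-m_0$, and letting $a\to0$ gives the first bound.

For the second bound, let $a$ be a maximiser of $vu'/u$, and let $\psi=u(q_a)/u(a)$. Now $w(a)=(1-Y)u(a)$, $q_a=a$ on $[0,L]$, and $q_a'=1$ beyond $L$. So the computation in Step 3 above gives the equality $K\psi=\rho\psi$.

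The function $\psi$ is the distribution function of a signed measure $\chi\,dm$ of total mass zero. Here $\chi(0)=1/m_0$, and $\chi$ grows at most polynomially, so $\chi\in L^2(m)$. By Lemma 2 and reversibility, $P\chi=\rho\chi$. Since $P$ is positive semi-definite, projecting $\mathbf 1_{\{0\}}$ on the constants and on $\chi$ gives
$$m_0P^n(0,\{0\})=\langle\mathbf 1_{\{0\}},P^n\mathbf 1_{\{0\}}\rangle\ge m_0^2+\rho^n/\|\chi\|^2 .$$
Hence (14) is at least $\rho^n/(m_0\|\chi\|^2)$. ∎

**Remark.** The factor in (13) is $\nu_\pi$-integrable, by (2) and (5). So the stationary autocovariances of every bounded function are $O(\rho^n)$. By the spectral theorem, the spectral gap is at least $1-\rho\ge Y/(1+Y)$ on $\mathcal R(Y)$. The last example, with $d=1$, attains $1-\rho$. Letting $Y\to1$ recovers the bound $1/2$ of Rudolf and Schär (2024).

## 5. Log-concave densities.

The slow examples above have two regions of high probability separated by a bottleneck. We now show that log-concavity on $\mathbf R^d$ rules this out.

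Let $\pi=e^{-V}$, with $V:\mathbf R^d\to(-\infty,\infty]$ convex. We use the standard lifting to the epigraph (see e.g. Kook and Vempala, 2025). If $X\sim\nu_\pi$, then $(X,V(X)+\xi)$ has density proportional to $e^{-s}$ on the convex set $\Omega=\{(x,s):s\ge V(x)\}$. Under this distribution, the function
$$T(x,s)=s-\log|x|^{d-1}$$
has density $p$. It is continuous with values in $(-\infty,\infty]$. Since $f_1\le1$, it is non-negative on the closure $\bar\Omega$.

**Lemma 9.** *Consider a segment in $\bar\Omega$ on which $T$ is not constant. Let $\sigma$ be a log-concave probability density on the segment, positive in its interior, and let $\Phi(t)=\sigma(T\le t)$. Then $\Phi(t)(1-\Phi(t))\le11\,t\,\Phi'(t)$ for all but finitely many $t>0$.*

**Proof.** Exclude the critical values of $T$ on the segment and its values at the endpoints. Then $\Phi'(t)=\sum_r\sigma(r)/|T'(r)|$, where the sum is over the *crossings*, that is, the points with $T(r)=t$.

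If intervals $I$ and $J$ lie on opposite sides of a point $r$, then
$$\sigma(I)\sigma(J)\le\sigma(r)\min\{|I|,|J|\}.\tag{15}$$
Indeed, say $I$ is on the left. The hazard rate of a log-concave density is non-decreasing, so $\sigma(y)\,\sigma([r,\infty))\le\sigma(r)$ for $y\in I$. Integrate over $I$, and argue symmetrically for $J$.

If $T$ is affine, there is at most one crossing, and $I=\{T<t\}$ satisfies $|I|\,|T'|\le t$. So (15) suffices. Otherwise $d\ge2$, and we can parametrise the line so that
$$T(y)=\alpha+\beta y-\tfrac{d-1}2\log(y^2+c^2),\qquad\beta,c\ge0 .$$
Then $T'=\beta-\omega$, where $\omega(y)=(d-1)y/(y^2+c^2)$. Thus $T$ increases, decreases, and increases again, the later phases possibly being absent. The first phase contains $(-\infty,0)$, and it ends in $[0,c]$ if there is a decreasing phase. Note also that $y\omega(y)$ is a non-decreasing function of $|y|$.

Let $r$ be a crossing. Let $I$ and $J$ be the adjacent components, within the segment, of $\{T<t\}$ and $\{T>t\}$ respectively. With $l=\min\{|I|,|J|\}$, we claim that
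$$l\,|T'(r)|\le10\,t.\tag{16}$$
We use throughout that $0\le T\le t$ on the closure of $I$.

*Case 1: $r<0$.* Here $T'(r)=\beta+|\omega(r)|$, and
$$t\ge T(r)-T(r-l)\ge\beta l+|r\omega(r)|\log(1+l/|r|).$$
If $l\le4|r|$, the right side is at least $\frac14(\log5)\,l\,T'(r)$. If $l>4|r|$, then $3|r|\in J$, so
$$0<T(3|r|)-T(r)\le|r|\,\big(4\beta-|\omega(r)|\log3\big).$$
Hence $|\omega(r)|\le4\beta$, and $l\,T'(r)\le5\beta l\le5t$.

*Case 2: $r\ge0$ and $T'(r)>0$.* On $I\cap(-\infty,0)$ we have $T'\ge\beta\ge T'(r)$, so this part of $I$ has length at most $t/T'(r)$. For $y$ in $I^+=I\cap(0,r)$, let
$$\Pi(y)=\int_y^r\frac{z^2+c^2}{r^2+c^2}\,T'(z)\,dz .$$
This is a polynomial of degree at most three. The weight is positive and increases to $1$. So the second mean value theorem gives $\Pi(y)=T(r)-T(y')\in[0,t]$ for some $y'\in[y,r]$. Markov's inequality bounds the derivative of a cubic on $I^+$ by $18/|I^+|$ times its maximum modulus. Applied to $\Pi-t/2$, it gives $|I^+|\,T'(r)=|I^+|\,|\Pi'(r)|\le9t$.

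*Case 3: $T'(r)<0$.* Here $r>0$, and $J$ lies to the left of $r$. Since $T(-r)\le T(r)$, we have $l\le2r$. Put $y=re^\zeta$ and $2\delta=\log(1+l/r)$. Then $dT/d\zeta=\gamma W$, where
$$\gamma=\beta(y+c^2/y)-(d-1),\qquad W=y^2/(y^2+c^2).$$
As functions of $\zeta$, $\gamma$ is convex with $\gamma(0)<0$, and $W$ is positive and non-decreasing.

If $\gamma(\delta)>0$, then $\gamma$ changes sign exactly once on $[0,2\delta]$, at some $\zeta_0$. By Jensen's inequality,
$$T(r+l)-T(r)\ge W(\zeta_0)\int_0^{2\delta}\gamma\,d\zeta\ge2\delta\,W(\zeta_0)\gamma(\delta)>0,$$
which is impossible. So $\gamma(\delta)\le0$, and $\gamma(\zeta)\le(1-\zeta/\delta)\gamma(0)$ on $[0,\delta]$. Therefore
$$t\ge-\int_0^\delta\gamma W\,d\zeta\ge\frac\delta2\,r\,|T'(r)|\ge\frac{\log3}8\,l\,|T'(r)| .$$
This proves (16).

A component $I$ of $\{T<t\}$ and a component $J$ of $\{T>t\}$ can fail to be adjacent in only one way. There must be three crossings $r_1<r_2<r_3$, with $I$ to the left of $r_1$ and $J$ to the right of $r_3$. If $r_1\le0$, then $T'\ge\beta\ge T'(r_3)>0$ on $I$. If $r_1>0$, then $r_1\le c$, so $T'\ge T'(r_1)>0$ on $I$. Thus $|I|\,|T'(r)|\le t$ for some crossing $r$ between $I$ and $J$.

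Summing (15) over all pairs of components now gives $\Phi(1-\Phi)\le(10+1)\,t\,\Phi'$. ∎

**Proposition 10.** *If $\pi$ is log-concave on $\mathbf R^d$, then $F(t)\bar F(t)\le(11t+1)\,p(t)$ for all $t>0$.*

**Proof.** We use the localisation lemma (Lovász and Simonovits, 1993; see also Kannan, Lovász, and Simonovits, 1995). It states that if two lower semicontinuous integrable functions on $\mathbf R^N$ have positive integrals, then both have positive integrals along some (possibly degenerate) segment, with respect to a weight $\ell^{N-1}$, where $\ell\ge0$ is affine.

Fix $0<t<t'$. Let $h_1,h_2,h_3,h_4$ be $e^{-s}$ times the indicators of
$$\Omega^\circ\cap\{T<t\},\qquad\Omega^\circ\cap\{T>t'\},\qquad\bar\Omega\cap\{t\le T\le t'\},\qquad\bar\Omega .$$
The first two sets are open and the last two are closed. With $b=11t'/(t'-t)$, we claim that
$$\int h_1\int h_2\le b\int h_3\int h_4.\tag{17}$$

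If not, then for some $\theta>0$ the lower semicontinuous functions $h_1-\theta bh_3$ and $\theta h_2-h_4$ have positive integrals. So (17) also fails along a weighted segment. The part of this segment in $\bar\Omega$ carries the log-concave density $\sigma\propto\ell^de^{-s}$, and $T$ is not constant there. But integrating Lemma 9 over $(t,t')$ gives
$$(t'-t)\,\sigma(T<t)\,\sigma(T>t')\le11t'\,\sigma(t\le T\le t'),$$
a contradiction.

The boundary of $\Omega$ is null and $p$ is right-continuous. So letting $t'\downarrow t$ in (17) gives $\mathbf P(T\le t)\mathbf P(T>t)\le11t\,p(t)$. Finally $F(t)=\mathbf P(T\le t)+p(t)$ and $\bar F(t)\le\mathbf P(T>t)$. ∎

**Theorem 11.** *Suppose that $\pi$ is log-concave on $\mathbf R^d$ and has asymmetry parameter $A\ge Y$, where $0<Y\le1$. Let $L=\log(1/Y)$ and $\lambda=1/(11(L+2)^2)$. Then for every $x$ with $f_1(x)>0$ and all $n\ge1$,*
$$\Delta_n(x)\le2.1\,(1+s(x))^\lambda\,(1+\lambda)^{-n}.$$
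*In particular, $\Delta_n(x)\le0.01$ whenever $f_1(x)\ge0.01$ and $n\ge60(L+2)^2$.*

**Proof.** For $y>0$, the function $D_y(z)=F(y\wedge z)\bar F(y\vee z)$ is the distribution function of $(\mathbf 1_{[0,y]}-F(y))\,dm$. Apply Lemma 2, and recall that in stationarity $H_0$ and $H_1$ are conditionally i.i.d. given $T_1$. This gives
$$\begin{aligned}(D_y-KD_y)(z)&=\mathbf P(H_0\le y\wedge z,\ H_1>y\vee z)\\&=\frac{q(y)q(z)}Z\int_{y\vee z}^\infty e^{-t}\Big(\frac1{q(y\vee z)}-\frac1{q(t)}\Big)dt .\end{aligned}$$
On the other hand, $K(z,dy)$ has density $e^y\int_y^\infty e^{-t}\,\mathbf P(y<\tau_z\le t)\,dt$. By (3), this equals $(D_y-KD_y)(z)/p(y)$ for almost every $y$. Define
$$Gf(z)=\int_0^\infty D_y(z)\,\frac{f(y)}{p(y)}\,dy .$$
It follows that $Gf-KGf=Kf$ whenever $f\ge0$ and both $f$ and $Gf$ are bounded.

Take $f(z)=\sqrt{\phi_0(z)}=\mathbf P(L+2\xi>z)$. Since $U(\xi+\xi')$ is standard exponential, (4) gives $Kf\le f$. For $y\le z$, (2) gives $D_y(z)\le F(y)\bar F(y)f(z)^2/f(y)^2$. For $y>z$ we have $D_y(z)\le F(y)\bar F(y)$. Hence
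$$\frac{Gf(z)}{f(z)}\le\int_0^\infty\frac{F(y)\bar F(y)}{p(y)}\,\frac{f(y\vee z)}{f(y\wedge z)}\,dy .$$
Using Proposition 10 for $y\le L+1$ and (2) for $y>L+1$, we bound this by
$$\int_0^{L+1}(11y+1)\,dy+\int_{L+1}^\infty e^{-|y-(z\vee L)|/2}dy\le\frac{11}2(L+1)^2+L+5\le\frac1{2\lambda}.$$
So $\psi=f+2\lambda Gf$ satisfies $\phi_0\le f\le\psi\le2f\le2$, and
$$K\psi=(1-2\lambda)Kf+2\lambda Gf\le\psi-2\lambda f\le(1-\lambda)\psi .$$
Therefore $K^n\phi_0\le2(1+\lambda)^{-n}$.

Now apply Lemma 4 with $\mu=\lambda$, together with (5). Since $\lambda\le1/44$, we have $2(1+\lambda)\Gamma(1-\lambda)\le2.1$, which gives the main bound. If $f_1(x)\ge0.01$, then $\log[210(1+s(x))^\lambda]\le5.387$. The last assertion follows because $1/\log(1+\lambda)\le1/\lambda+1/2\le(89/88)/\lambda$, and $5.387\cdot11\cdot89/88<60$. ∎

**Proposition 12.** *There is an absolute constant $c>0$ with the following property. For each $Y\le1/2$ there are a dimension $d$, a log-concave density on $\mathbf R^d$ with $A\ge Y$, and a point $x$ with $f_1(x)=1$, such that $\Delta_n(x)\ge1/4$ whenever $1\le n\le c\log^2(1/Y)$.*

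**Proof.** Let $d-1=\lfloor2L/\log2\rfloor$, and let $\pi$ be uniform on the cylinder $\{|x_1|\le1,\ x_2^2+\dots+x_d^2\le1\}$. Then $A=2^{-(d-1)/2}\ge Y$. Put $S_1=\{|x|^2\ge3/2\}$ and $S_2=\{|x|^2\le5/4\}$. Considering $|x_1|\ge0.8$ and $|x_1|\le0.5$ respectively, we get
$$\nu_\pi(S_1)\ge0.2(1-\sqrt{0.86})\ge0.01,\qquad\nu_\pi(S_2)\ge1/2.$$
The values of $-\log f_1$ on $S_2$ exceed those on $S_1$ by at least $\delta=\frac{d-1}2\log\frac65$.

In stationarity, the operator inequality $I-P^n\le n(I-P)$ gives
$$\mathbf E(H_n-H_0)^2\le n\,\mathbf E(H_1-H_0)^2=2n\,\mathbf E\,\mathrm{Var}(H_0\mid T_1)\le2n\,\mathrm{Var}(\xi)=2n .$$
So for the stationary chain, $\mathbf P(X_n\in S_2\mid X_0\in S_1)\le200n/\delta^2$. By stochastic monotonicity, the same bound holds from a point $x$ of the cylinder with $|x|^2=2$, where $H_0=0$. Hence $\Delta_n(x)\ge\frac12-200n/\delta^2$, and $\delta$ is at least a constant multiple of $L$. ∎

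## 6. Numerical values.

Let $N(Y)$ be the least $n$ such that $\Delta_n(x)\le0.01$ for all $\pi\in\mathcal R(Y)$ and all $x$ with $f_1(x)\ge0.01$. This is the best possible value of $n_*(Y)$. For $Y<1$, put $N_0(Y)=\lceil\log100/|\log(1-Y)|\rceil$.

**Corollary 13.** *For all $0<Y<1$ we have $N(Y)\ge N_0(Y)$. If $Y\le0.01$, then $N(Y)\le N_0(Y)+1$.*

**Proof.** The lower bound follows from Theorem 8. If $Y\le0.01$, then (12) applies to all the permitted starting points. For $n\le N_0+1\le5/Y$, (8) gives
$$\Delta_n(x)\le(1-Y)^n\exp(16e^{-1/Y}).\tag{18}$$
Since $16e^{-1/Y}\le Y$, this is at most $(1-Y)^{n-1}$. ∎

Table 1 compares our bounds with those of Roberts and Rosenthal (2002), under the same hypotheses.

| $Y$ | Original $n_*(Y)$ | Upper bound on $N(Y)$ | Lower bound on $N(Y)$ |
|---|---|---|---|
| 1.0 | 525 | 15 | 1 |
| 0.9 | 615 | 15 | 2 |
| 0.8 | 728 | 15 | 3 |
| 0.5 | 1,400 | 17 | 7 |
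| 0.33 | 2,395 | 21 | 12 |
| 0.25 | 3,475 | 22 | 17 |
| 0.1 | 10,850 | 48 | 44 |
| 0.01 | 160,000 | **459** | **459** |
| 0.001 | 2,075,000 | **4,603** | **4,603** |

Table 1. Iterations needed for densities which are log-concave along rays.

The last two upper bounds come from (18). The others come from (13) and (5). In each of those cases $C\le1+\mu$, by (5) or (8), so that $\Delta_n(x)\le g_\mu(s(x))\rho^{n-2}$.

For $Y=0.25$ and $Y=0.1$ we use (8), together with $\mu<Y/(1-Y)$ and the fact that $g_\mu$ increases with $\mu$. This gives $g_\mu(s(x))\le2.13$ and $1.23$ respectively.

For $Y\ge0.8$, $Y=0.5$ and $Y=0.33$ we take $\mu=2/3$, $1/2$ and $0.33$ respectively. By Lemma 5, the value of $Y$ corresponding to each such $\mu$ is at most $\mu$, so Theorem 7 applies with that smaller value. Then $s(x)\le\log(100\mu)$, and $g_\mu(s(x))\le7.35$, $3.73$ and $2.17$.

For smaller $Y$, log-concavity on the whole space makes a large difference. At $Y=10^{-6}$ we have $N(Y)>4.6\times10^6$, whereas 15,008 iterations suffice for every log-concave target in $\mathcal R(Y)$, by Theorem 11.

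## 7. Conclusion.

For densities which are log-concave along rays and have asymmetry parameter at least $Y\in(0,1)$, the worst-case rate of the polar slice sampler is the number $\rho(Y)$ in (7), in every dimension. As $Y\to0$, the worst-case convergence time from points with $f_1(x)\ge0.01$ is asymptotic to $(\log100)/Y$. For log-concave densities, the corresponding worst case over all dimensions has order $\log^2(1/Y)$.

We have not determined the exact integers $N(Y)$ in the upper rows of Table 1, or the best constant in Theorem 11. All our bounds count iterations of the ideal algorithm, and do not address the cost of sampling from a slice.

## REFERENCES

Arutyunyan, L.M. and Kosov, E.D. (2018), Deviation of polynomials from their expectations and isoperimetry. Bernoulli **24**, 2043–2063.

Chen, M.-F. and Wang, F.-Y. (1997), Estimation of spectral gap for elliptic operators. Trans. Amer. Math. Soc. **349**, 1239–1267.

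Diaconis, P. and Fill, J.A. (1990), Strong stationary times via a new form of duality. Ann. Prob. **18**, 1483–1522.

Hasenpflug, M. (2026), Wasserstein de-initialization for Markov chains. arXiv:2610.10234.

Kannan, R., Lovász, L., and Simonovits, M. (1995), Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. **13**, 541–559.

Karlin, S. (1968), Total Positivity, Volume I. Stanford University Press.

Kook, Y. and Vempala, S.S. (2025), Sampling and integration of logconcave functions by algorithmic diffusion. Proc. 57th ACM Symposium on Theory of Computing.

Lovász, L. and Simonovits, M. (1993), Random walks in a convex body and an improved volume algorithm. Random Structures and Algorithms **4**, 359–412.

Natarovskii, V., Rudolf, D., and Sprungk, B. (2021), Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. Ann. Appl. Prob. **31**, 806–825.

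Nazarov, F., Sodin, M., and Volberg, A. (2002), The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212.

Roberts, G.O. and Rosenthal, J.S. (1999), Convergence of slice sampler Markov chains. J. Royal Stat. Soc. Ser. B **61**, 643–660.

Roberts, G.O. and Rosenthal, J.S. (2002), The polar slice sampler. Stochastic Models **18**, 257–280.

Rudolf, D. and Schär, P. (2024), Dimension-independent spectral gap of polar slice sampling. Stat. and Comput. **34**, article 20.

Rudolf, D. and Schär, P. (2026), Dimension-independent spectral gap of Gibbsian polar slice sampling. arXiv:2612.33243.

Schär, P. (2023), Wasserstein contraction and spectral gap of slice sampling revisited. Electron. J. Prob. **28**. arXiv:2305.16984.

Siegmund, D. (1976), The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann. Prob. **4**, 914–924.
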